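# Harmonic Sampling Is Asymptotically Optimal for Smooth Relative Regret Approximations in Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon, Begleiter and Ezra learn a ranking of $n$ items by repeatedly constructing an *ε-smooth approximation* of the relative regret from sampled preferences. We determine how many queries such an approximation needs. Our results: (1) When $\varepsilon\to0$ and $\varepsilon^2n/\ln n\to\infty$, every adaptive algorithm needs
$$(1-o(1))\,\frac{n\ln n}{\varepsilon^2}\,\ln\frac{\varepsilon^2n}{\ln n}$$
queries in the worst case. (2) In the same regime their non-adaptive sampler, correctly tuned, attains this bound, including the leading constant. (3) For the hinge loss, a smooth approximation with respect to the Kendall metric can require $\Omega(n^2)$ queries, even with one bounded feature. (4) The bound in (1) already holds for the linear rankings of a suitable point set in $\mathbb R^3$, whereas $O(\varepsilon^{-2}\log^2n)$ queries suffice for every point set in the plane.

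## 1 Introduction

In ranking from pairwise preferences, we seek an order of $n$ items that contradicts few entries of an arbitrary, possibly cyclic, preference table. Kenyon-Mathieu and Schudy [10] gave an approximation scheme that reads the whole table. Ailon [1] obtained a $(1+\varepsilon)$-approximation from $O(\varepsilon^{-6}n\log^5n)$ entries.

Ailon, Begleiter and Ezra [2, 3] gave a method that also handles restricted classes of orders. Its basic step estimates the cost of every order relative to the current one, with error at most $\varepsilon$ times their distance. For this they sample each pair with probability inversely proportional to its separation in the current order. We call this *harmonic sampling*; a similar distribution appears in [4]. The analysis in the arXiv version of [3] uses $O(\varepsilon^{-3}n\log^4n)$ queries per step. The workshop paper [2] also announces an extension to rank-SVM and a saving in fixed dimension.

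We determine the cost of the basic step up to a factor $1+o(1)$, provided $\varepsilon\to0$ and $\varepsilon^2n/\ln n\to\infty$. If also $\varepsilon=n^{-o(1)}$, the answer is $(1+o(1))\varepsilon^{-2}n\ln^2n$. Harmonic sampling attains it. Adaptive queries and nonlinear estimators cannot improve even the leading constant in the worst case, and neither can a restriction to linear rankings in a fixed dimension $d\ge3$. We know of no earlier matching bounds for this step, even up to constant factors. Our lower bound concerns smooth approximations, and makes no claim about finding a single good order by other means.

The lower bound extends the classical bound for estimating one average [6] to many nested averages. It shifts a flat prior, in the spirit of Ziv and Zakai [12]. For the upper bound we borrow from [3] the grouping of items by displacement and the charging of a pair to its farther-moving item. The new step shows, by chaining, that the sampling error of any permutation is the sum of the errors of single-item moves, up to a lower-order term.

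In fixed dimension, Jamieson and Nowak [9] showed that identifying a distance-based ranking can take $\Omega(n)$ comparisons. Alon, Moran and Moran [5] use polynomial scores for lower bounds in a different query model. Our point set uses exponentially weighted quadratic scores.

## 2 The Query Complexity of ε-Smooth Approximations

Let $V=\{1,\dots,n\}$, numbered so that the current order $\pi$ is the identity. Write $\sigma(u)$ for the position of $u$ in an order $\sigma$, and let
$$\mathrm{Inv}(\sigma)=\{(u,v):u<v,\ \sigma(u)>\sigma(v)\}.$$
The Kendall distance is $\mathbf d(\pi,\sigma)=|\mathrm{Inv}(\sigma)|$.

For $u<v$, put $s_{uv}=1$ if the unknown preference function $h$ agrees with $\pi$ on this pair, and $s_{uv}=-1$ otherwise. A query reveals one sign. The cost $\mathbf d(\sigma,h)$ counts the pairs on which $\sigma$ and $h$ disagree, so the relative regret is
$$\Delta(\sigma)=\mathbf d(\sigma,h)-\mathbf d(\pi,h)=\sum_{(u,v)\in\mathrm{Inv}(\sigma)}s_{uv}.$$

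**Definition 2.1** ([2])**.** A function $\widehat\Delta$ is an *ε-smooth approximation* over a class $\mathcal F$ of orders if $|\widehat\Delta(\sigma)-\Delta(\sigma)|\le\varepsilon\,\mathbf d(\pi,\sigma)$ for all $\sigma\in\mathcal F$.

Let $Q(\mathcal F,\varepsilon)$ be the least query budget with which a randomized adaptive algorithm outputs such a function with probability at least $2/3$, for every $h$.

The *harmonic sampler* with parameter $K$ queries each pair $u<v$ independently with probability $p_{uv}=\min\{1,K/(v-u)\}$. With $\xi_{uv}$ indicating a query, it returns
$$\widehat\Delta(\sigma)=\sum_{(u,v)\in\mathrm{Inv}(\sigma)}\frac{\xi_{uv}}{p_{uv}}\,s_{uv}.$$

A *left move* is an order obtained from $\pi$ by reinserting one item at an earlier position. Set
$$K_*=\varepsilon^{-2}\ln n,\qquad Q_*=nK_*\ln(n/K_*).$$

**Theorem 2.2.** *Fix $\gamma\in(0,1)$. Let $n\to\infty$, with $\varepsilon\to0$ and $n/K_*\to\infty$.*

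*(a) For every algorithm making at most $(1-\gamma)Q_*$ queries, there is an $h$ on which it outputs an ε-smooth approximation over the left moves with probability $o(1)$.*

*(b) For every $h$, with probability $1-o(1)$, the harmonic sampler with $K=(1+\gamma)K_*$ makes at most $(1+2\gamma)Q_*$ queries and outputs an ε-smooth approximation over all orders.*

*Hence $Q(\mathcal F,\varepsilon)=(1+o(1))Q_*$ for every class $\mathcal F$ containing the left moves.*

We prove the two parts in Sections 3 and 4. They also settle the order of growth for small constant $\varepsilon$ and for very small $\varepsilon$.

**Corollary 2.3.** *There are absolute constants $\varepsilon_0>0$ and $n_0$ such that, for $\varepsilon\le\varepsilon_0$, $n\ge n_0$ and every $\mathcal F$ containing the left moves,*
$$Q(\mathcal F,\varepsilon)=\Theta\big(nK_*\ln(1+n/K_*)\big).$$

*Proof.* Theorem 2.2 holds along every admissible sequence. So there are $\varepsilon_0>0$ and $r\ge2$ such that $Q/Q_*\in[1/2,2]$ whenever $\varepsilon\le\varepsilon_0$ and $n/K_*\ge r$. If $n/K_*<r$, the claim is that $Q=\Theta(n^2)$. The upper bound is trivial. For the lower bound, increase $\varepsilon$ to $\sqrt{r\ln n/n}\le\varepsilon_0$, which only makes the task easier. ∎

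## 3 A Lower Bound for Adaptive Algorithms

We prove Theorem 2.2(a). It suffices to give a distribution on $h$ under which deterministic algorithms with the stated budget succeed with probability $o(1)$, uniformly. We assume that no query is repeated. Fix $\eta>0$ sufficiently small in terms of $\gamma$.

**The distribution.** Let $N=\lfloor\eta n\rfloor$. For each $u>N$, *row $u$* consists of the signs $x_{u,\delta}=s_{u-\delta,u}$ for $1\le\delta\le N$. Different rows use disjoint pairs. Moving $u$ left by $L\le N$ positions gives distance $L$ and relative regret $\sum_{\delta\le L}x_{u,\delta}$. The algorithm must therefore estimate every such prefix sum to within $\varepsilon L$.

Put $i(\delta)=\lceil\eta^{-1}\ln\delta\rceil$. Independently for each row, draw $\theta_u$ uniformly from the cube $[-\eta,\eta]^{\{0,\dots,i(N)\}}$. Then draw the signs independently, with $x_{u,\delta}$ having mean $\theta_{u,i(\delta)}$. All signs outside the rows equal $1$.

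Let $\tau$ be the transcript of queries and answers. Conditioning on $\tau$ fixes certain signs in each row, so the rows remain independent given $\tau$.

**Many prefixes are undersampled.** A *test* is a pair $(u,j)$, where $u>N$ and the integer $j$ satisfies
$$K_*\ln(n/K_*)\le e^{\eta j}\le N.$$
Every row has the same number $(1-o(1))\eta^{-1}\ln(n/K_*)$ of tests. For a given test, let $L=\lfloor e^{\eta j}\rfloor$ and define a shift vector $\mu$ by
$$\mu_i=2(1+3\eta)\varepsilon e^{-\eta(j-i)}\quad(i\le j),\qquad \mu_i=0\quad(i>j).$$
Since $e^{\eta i(\delta)}\ge\delta$ and $L+1\ge e^{\eta j}$,
$$\sum_{\delta\le L}\mu_{i(\delta)}\ge(1+3\eta)\varepsilon L.\tag{3.1}$$

Let $W=\sum\mu_{i(\delta)}^2$, summed over the queried entries of row $u$. One query contributes at most
$$\frac{4(1+3\eta)^2\varepsilon^2}{1-e^{-2\eta}}=(1+O(\eta))\frac{2\varepsilon^2}{\eta}$$
to the total of $W$ over all tests. The average of $W$ over the tests is therefore at most
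$$(1+O(\eta))(1-\gamma)\,2\ln n\le(2-\tfrac32\gamma)\ln n.$$
Call a test *light* if $W\le(2-\gamma)\ln n$. In every transcript, at least a $\gamma/4$ fraction of the tests are light.

**Light tests usually have a flat posterior.** Fix a test. For a queried entry of its row, put
$$y_\delta=\frac{\mu_{i(\delta)}x_{u,\delta}}{1+\theta_{u,i(\delta)}x_{u,\delta}}.$$
Call $(\theta_u,\tau)$ *regular* if both $\theta_u\pm\mu$ lie in the cube and $|\sum y_\delta|\le\eta\ln n$.

The first condition fails with probability at most $\sum_i\mu_i/\eta=O(\varepsilon/\eta^2)$. For the second, condition on all the parameters $\theta$. In query order, the $y_\delta$ are martingale differences with conditional variances
$$\frac{\mu_{i(\delta)}^2}{1-\theta_{u,i(\delta)}^2}\le2\mu_{i(\delta)}^2.$$
Stop just before a query would raise $W$ above $2\ln n$. This never happens for a light test, and the stopped sum has variance at most $4\ln n$. By Chebyshev's inequality,
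$$\Pr(\text{light and not regular})\le O(\varepsilon/\eta^2)+\frac4{\eta^2\ln n}=o(1).$$

Call a test *unresolved* in $\tau$ if it is light and $\Pr(\text{regular}\mid\tau)\ge1/2$. Each test has probability $o(1)$ of being light without being unresolved. By Markov's inequality, with probability $1-o(1)$ at least a $\gamma/8$ fraction of all tests are unresolved. In that case at least $\gamma(n-N)/8$ rows have an unresolved test.

**An unresolved test may fail.** Fix $\tau$ and an unresolved test, and let $q$ be the posterior density of $\theta_u$. For regular $\theta$,
$$\ln\frac{q(\theta\pm\mu)}{q(\theta)}=\sum\ln(1\pm y_\delta)\ge-\eta\ln n-\frac{(1+\eta)W}{2(1-\eta)^2}\ge-\Big(1-\frac\gamma4\Big)\ln n.\tag{3.2}$$
Here we used $\ln(1+y)\ge y-(1+\eta)y^2/2$, which applies because $|y_\delta|=O(\varepsilon)$.

Let $S=\sum_{\delta\le L}x_{u,\delta}$. Let $g(\theta)$ be the probability, given $\tau$ and $\theta_u=\theta$, that the algorithm's estimate misses $S$ by more than $\varepsilon L$. By (3.1) and Cauchy–Schwarz, the conditional means of $S$ at $\theta+\mu$ and $\theta-\mu$ differ by
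$$2\sum_{\delta\le L\text{ unqueried}}\mu_{i(\delta)}\ge2\big((1+3\eta)\varepsilon L-\sqrt{LW}\big)\ge2(1+2\eta)\varepsilon L.$$
The last step uses $L/K_*\to\infty$.

The estimate is determined by $\tau$, so it lies at least $(1+2\eta)\varepsilon L$ from one of these means. The conditional variance of $S$ is at most $L=o(\varepsilon^2L^2)$. Hence $g(\theta+\mu)+g(\theta-\mu)\ge1/2$ for regular $\theta$. By (3.2), the posterior probability of a miss is
$$\int qg\ \ge\ \frac12\int_{\theta\text{ regular}}\big[(qg)(\theta+\mu)+(qg)(\theta-\mu)\big]\,d\theta\ \ge\ \frac18n^{-1+\gamma/4}.$$

Since the rows are independent given $\tau$, the algorithm succeeds with probability at most
$$o(1)+\Big(1-\tfrac18n^{-1+\gamma/4}\Big)^{\gamma(n-N)/8}=o(1).\qquad∎$$

## 4 Harmonic Sampling Attains the Bound

**Theorem 4.1.** *Let $n\to\infty$ with $\beta:=\sqrt{\ln n/K}\to0$, and fix $\zeta>0$. With probability $1-o(1)$, uniformly in $h$, the harmonic sampler satisfies*
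$$|\widehat\Delta(\sigma)-\Delta(\sigma)|\le(1+\zeta)\beta\,\mathbf d(\pi,\sigma)\qquad\text{for all }\sigma.$$

This implies Theorem 2.2(b). There $\beta=\varepsilon/\sqrt{1+\gamma}$, and the number of queries has mean and variance at most $nK(1+\ln(n/K))\le(1+\gamma+o(1))Q_*$.

Below, $C$ denotes absolute constants. Put $X_{uv}=X_{vu}=s_{uv}(\xi_{uv}/p_{uv}-1)$ for $u<v$. These variables are independent and centered, vanish when $|u-v|\le K$, and satisfy
$$|X_{uv}|\le\frac{|u-v|}K,\qquad\mathbb EX_{uv}^2\le\frac{|u-v|}K,\qquad\mathbb E|X_{uv}|\le2.$$

Let $Y_i$ be independent and centered, with $|Y_i|\le M$ and total variance at most $\mathsf v$. We use the maximal Bernstein inequality [8],
$$\Pr\Big(\max_k\Big|\sum_{i\le k}Y_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\mathsf v+2Mt/3}\Big),\tag{4.1}$$
and, for $H>0$ and $\Lambda\ge1$, the bounds
$$\Pr\Big(\Big|\sum Y_i\Big|>e^\Lambda\sqrt{\mathsf vH}+MH/\Lambda\Big)\le2e^{-H},\tag{4.2}$$
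$$\Pr\Big(\sum|Y_i|>e^\Lambda\sum\mathbb E|Y_i|+MH/\Lambda\Big)\le e^{-H}.\tag{4.3}$$
For (4.2), use $\ln\mathbb Ee^{\pm\lambda\sum Y_i}\le\lambda^2\mathsf ve^{\lambda M}/2$ with $\lambda=\min\{\sqrt{H/\mathsf v},\Lambda/M\}$. For (4.3), use $\ln\mathbb Ee^{\lambda|Y_i|}\le e^{\lambda M}\mathbb E|Y_i|/M$ with $\lambda=\Lambda/M$.

Given $\sigma$, call $u$ and $\sigma(u)$ the *endpoints* of item $u$. Let $\ell_u=|\sigma(u)-u|$ and $\Phi=\sum_u\ell_u$. Item $u$ belongs to at least $\ell_u$ inversions, so $\Phi\le2\mathbf d(\pi,\sigma)$, as in [7].

Let $Z(u,t)$ be the sum of $X_{uv}$ over the $v$ strictly between $u$ and $t$. For $u<v$, define
$$R_{uv}=\mathbf 1[\sigma(u)>\sigma(v)]-\mathbf 1[\sigma(u)>v]-\mathbf 1[u>\sigma(v)].$$
Then
$$\widehat\Delta(\sigma)-\Delta(\sigma)=\sum_uZ(u,\sigma(u))+\sum_{u<v}R_{uv}X_{uv}.\tag{4.4}$$
The first sum treats each item as if it moved alone, and it determines the constant. We will show that the second sum, the *interaction*, is negligible.

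### 4.1 Items moving alone

**Lemma 4.2.** *Fix $\gamma\in(0,1/2)$. With probability $1-o(1)$, every $\sigma$ satisfies*
$$\sum_u|Z(u,\sigma(u))|\le(1+C\gamma)\beta\,\mathbf d(\pi,\sigma).$$

*Proof.* Fix $u$, one side of $u$, and a constant $a>0$. For the targets $t$ on that side within distance $L$, apply (4.1) with $\mathsf v=L^2/(2K)$, $M=L/K$ and threshold $a\beta L$. The resulting bound is $2n^{-a^2/(1+2a\beta/3)}$. Letting $L$ run through $O_\gamma(\log n)$ powers of $1+\gamma$ gives
$$\Pr\big(\exists t\text{ on that side}:|Z(u,t)|>(1+\gamma)a\beta|t-u|\big)\le n^{-a^2+o(1)}.$$
Taking $a=1+\gamma$, we may assume that $|Z(u,t)|\le(1+\gamma)^2\beta|t-u|$ for all $u,t$.

Call $u$ *right-bad* if $|Z(u,t)|>\gamma\beta|t-u|$ for some $t>u$. Define *left-bad* symmetrically, and call $u$ *bad* if it is either. Taking $a=\gamma/2$ bounds the probability of each type by $n^{-\gamma^2/5}$. The right-bad events involve disjoint variables and are independent, as are the left-bad events.

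For an item $u$ and an integer $\ell\in(K,n]$, the probability of more than $\gamma\ell$ bad items within distance $2\ell$ of $u$ is at most
$$2\cdot2^{5\ell}n^{-\gamma^3\ell/10}\le n^{-3}.$$
We may thus assume that this happens for no $u$ and $\ell$.

Fix $\sigma$. Let $U$ be the set of bad items with $\ell_u>K$, and let $\Phi_U=\sum_{u\in U}\ell_u$. An inverted pair satisfies $|u-v|\le\ell_u+\ell_v$. Charging each inversion to its farther-moving item shows that $U$ contains at most $\gamma\Phi_U$ inversions. Since $u$ belongs to at least $\ell_u$ inversions,
$$\Phi_U\le\mathbf d(\pi,\sigma)+\gamma\Phi_U.$$
Items with $\ell_u\le K$ have $Z(u,\sigma(u))=0$. The sum in the lemma is therefore at most $(1+\gamma)^2\beta\Phi_U+\gamma\beta\Phi$, which proves the claim. ∎

### 4.2 Decomposing the interaction

A *scale* is a power of two $w\ge1$. A *cell* of width $w$ is an integer interval $(jw,(j+1)w]$ with $j\in\mathbb Z$. Write $3I$ for the union of a cell $I$ and its two neighbors of the same width.

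Let $T\ge4$ be a power of two, chosen later. Item $u$ is *active* at scale $w$ if $w\le\ell_u<Tw$. Let $S_I$ be the set of items that are active at scale $|I|$ and have an endpoint in $3I$.

**Lemma 4.3.** *For every $\sigma$ there is a decomposition*
$$R_{uv}=E_{uv}+\sum_I\sum_{i=1}^3f_{I,i}(u)g_{I,i}(v)\qquad(u<v)$$
*with the following properties. The functions $f_{I,i},g_{I,i}$ take values in $\{0,\pm1\}$ and vanish outside $S_I$, and $|E_{uv}|\le4$. If $E$ is nonzero on a pair $\{a,b\}$ with $\ell_b\le\ell_a$, then an endpoint of $b$ lies within $2\ell_a/T$ of an endpoint of $a$.*

*Proof.* Let $G_w(x,y)$ indicate that the width-$w$ cell of $x$ is strictly to the right of that of $y$. Put
$$R^w_{uv}=G_w(\sigma(u),\sigma(v))-G_w(\sigma(u),v)-G_w(u,\sigma(v))+G_w(u,v).$$
Then $R^1=R$ and $|R^w_{uv}|\le2$.

Suppose first that the two items have no common active scale, and set $E_{uv}=R_{uv}$. If this is nonzero, then $\ell_b\ge1$, and an endpoint of $a$ lies in the closed interval between the endpoints of $b$. The absence of a common scale gives $\ell_b<2\ell_a/T$, as required.

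Otherwise the common scales are consecutive, say $w_0,\dots,w_1$. Set $E_{uv}=R_{uv}-R^{w_0}_{uv}$. If this is nonzero, then $w_0\ge2$, and an endpoint of $a$ shares a width-$w_0$ cell with an endpoint of $b$. Minimality of $w_0$ gives $w_0\le2\ell_a/T$, as required. It remains to represent
$$R^{w_0}_{uv}=\sum_{w_0<w\le w_1}\big(R^{w/2}_{uv}-R^w_{uv}\big)+R^{w_1}_{uv}.$$

Let $\phi_I(u)=\mathbf 1_I(\sigma(u))-\mathbf 1_I(u)$, and let $I^-,I^+$ be the left and right halves of $I$. Then
$$R^{w/2}_{uv}-R^w_{uv}=\sum_{|I|=w}\phi_{I^+}(u)\phi_{I^-}(v).$$
Restricting both factors to the items active at both $w$ and $w/2$ gives the products with $i=1$. (For $w=1$ we take them to be zero.)

Next let
$$\psi_I(u)=\mathbf 1[\sigma(u)>\max I]-\mathbf 1[u>\max I],\qquad\psi'_I(v)=\mathbf 1[\sigma(v)<\min I]-\mathbf 1[v<\min I].$$
Then
$$R^w_{uv}=\sum_{|I|=w}\psi_I(u)\phi_I(v)=\sum_{|I|=w}\phi_I(u)\psi'_I(v).$$
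We have $w=w_1$ in exactly two disjoint cases:

- $\ell_u\in[w,2w)$ and $\ell_v\in[w,Tw)$;
- $\ell_u\in[2w,Tw)$ and $\ell_v\in[w,2w)$.

Use the first expression in the first case and the second expression in the second, restricting the factors accordingly. This gives the products with $i=2,3$. Their supports lie in $S_I$, because an item that crosses a boundary of $I$ and moves less than $2w$ has an endpoint in $3I$. ∎

### 4.3 Bounding the interaction

Write $X(f,g)=\sum_{u<v}f(u)g(v)X_{uv}$.

**Lemma 4.4.** *Let $\Lambda\ge1$ and $\rho=(\ln n)^{-1/3}$. With probability $1-o(1)$, every $\sigma$ satisfies*
$$\sum_{I,i}|X(f_{I,i},g_{I,i})|\le C\beta\Phi\Big(e^\Lambda(1+T\beta)\rho+\frac{T\beta}\Lambda\Big).$$

*Proof.* For a cell $I$ with $S_I\neq\emptyset$, write
$$w=|I|,\qquad c=\min I,\qquad k=|S_I|,\qquad D=\sum_{u\in S_I}\ell_u.$$
Since $\sigma$ is a bijection, $k\le6w$. Each $u\in S_I$ satisfies $|u-c|\le2w+\ell_u\le3\ell_u$.

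There are $O(n^4)$ possible triples $(I,k,D)$. Fix one. Consider all $(S,f,g)$ such that $f,g$ are $\{0,\pm1\}$-valued and vanish outside $S\subseteq V$, and
$$|S|=k,\qquad\max_{u\in S}|u-c|\le3Tw,\qquad\sum_{u\in S}|u-c|\le3D.$$
Their number is at most $(9n)^k$. It is also at most
$$e^{3\sqrt D}\prod_{u\in\mathbb Z}\big(1+9e^{-|u-c|/\sqrt D}\big)\le e^{30\sqrt D}.$$
Apply (4.2) to each of them, with
$$\mathsf v=3kD/K,\qquad M=6Tw/K,\qquad H=C\big(\ln n+\min\{k\ln n,\sqrt D\}\big).$$
By a union bound, with probability $1-o(1)$, all $\sigma,I,i$ satisfy
$$|X(f_{I,i},g_{I,i})|\le Ce^\Lambda\beta\Big(\sqrt{kD}+\min\Big\{k\sqrt D,\ \frac{k^{1/2}D^{3/4}}{\sqrt{\ln n}}\Big\}\Big)+\frac{CT\beta^2}\Lambda kw.\tag{4.5}$$

We now sum over $I$. Item $u$ lies in at most six sets $S_I$ per scale, and only at scales $w\le\ell_u$. Thus
$$\sum_Ikw\le12\Phi,$$
which handles the last term of (4.5).

Cells with $6Tw\le K$ can be omitted, since $X$ vanishes on all pairs in $S_I$. For the other cells, $D\le kTw$ gives
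$$\sqrt{kD}\le kw\sqrt{T/w}\le Ckw\,T\beta/\sqrt{\ln n},$$
which handles the first term.

It remains to show that the minima in (4.5) sum to at most $C\rho\Phi$. Define a measure $\nu$ of total mass $2\Phi$ by placing mass $\ell_u$ at each endpoint of each item $u$. Call a cell $J$ *heavy* if $\nu(J)>\rho^2|J|^2$. Given $I$, let $J$ be a cell of largest mass among the three that form $3I$. Then $D\le3\nu(J)$, and each $J$ is chosen at most three times.

If $J$ is not heavy, then $k\sqrt D\le2\rho kw$. These cells contribute at most $24\rho\Phi$.

If $J$ is heavy, we use $k^{1/2}D^{3/4}\le C|J|^{1/2}\nu(J)^{3/4}$. Every heavy cell lies in a maximal heavy cell $J_0$, and the maximal ones are disjoint. Hölder's inequality on the $2^t$ subcells of $J_0$ at depth $t$ gives
$$\sum_{J\subseteq J_0}|J|^{1/2}\nu(J)^{3/4}\le\sum_{t\ge0}2^{-t/2}2^{t/4}|J_0|^{1/2}\nu(J_0)^{3/4}\le C\rho^{-1/2}\nu(J_0).$$
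These cells therefore contribute at most $C\rho^{-1/2}\Phi/\sqrt{\ln n}=C\rho\Phi$. ∎

**Lemma 4.5.** *Let $1\le T_1\le T\le K/8$ and $\Lambda_1\ge1$. With probability $1-o(1)$, every $\sigma$ satisfies*
$$\sum_{u<v}|E_{uv}X_{uv}|\le C\Phi\Big(\frac1{T_1}+\beta^2+\frac{e^{\Lambda_1}}T+\frac{T_1\beta^2}{\Lambda_1}\Big).$$

*Proof.* By (4.3) with $\Lambda=1$ and $H=4\ln n$, we may assume that all items $a$ and intervals $J\subseteq V$ satisfy
$$\sum_{b\in J\setminus\{a\}}|X_{ab}|\le C\big(|J|+\beta^2\max_{b\in J}|a-b|\big).\tag{4.6}$$
By (4.3) with $H=3(|A|+|B|)\ln n$, we may also assume that all nonempty $A,B\subseteq V$ satisfy
$$\sum_{\{a,b\}:\,a\in A,\,b\in B,\,a\ne b}|X_{ab}|\le2e^{\Lambda_1}|A||B|+\frac{3\beta^2}{\Lambda_1}(|A|+|B|)\operatorname{diam}(A\cup B),\tag{4.7}$$
where each unordered pair is counted once.

Consider a pair $\{a,b\}$, with $\ell_b\le\ell_a$, on which both $E$ and $X$ are nonzero. By Lemma 4.3, $K<|a-b|\le4\ell_a$.

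Suppose first that $b$ lies within $3\ell_a/T_1$ of an endpoint of $a$. For a given $a$, these $b$ lie in two intervals, each of size at most $6\ell_a/T_1+1$ and within distance $4\ell_a$ of $a$. Moreover $1<4\ell_a/K\le4\beta^2\ell_a$. By (4.6), all such pairs contribute at most $C\Phi(1/T_1+\beta^2)$.

For the remaining pairs, Lemma 4.3 shows that $\sigma(b)$ lies within $2\ell_a/T$ of an endpoint of $a$. It follows that $\ell_b>\ell_a/T_1$. Let $L$ be the scale with $L\le\ell_a<2L$, so that $L>K/8\ge T$. For each cell $J$ of width $4L/T$, define
$$A_{L,J}=\{a:L\le\ell_a<2L,\ a\text{ has an endpoint in }J\},$$
$$B_{L,J}=\{b:L/T_1<\ell_b<2L,\ \sigma(b)\in3J\}.$$
The products $A_{L,J}\times B_{L,J}$ cover all remaining pairs. We have $|B_{L,J}|\le12L/T$ and $\operatorname{diam}(A_{L,J}\cup B_{L,J})\le7L$. Also,
$$\sum_{L,J}L|A_{L,J}|\le2\Phi,\qquad\sum_{L,J}L|B_{L,J}|\le3\sum_b\sum_{\text{scales }L<T_1\ell_b}L\le6T_1\Phi.$$
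Summing (4.7) over $L$ and $J$ gives the last two terms of the lemma. ∎

*Proof of Theorem 4.1.* Fix a large constant $m$. Choose
$$T_1=m/\beta,\qquad\Lambda_1=m^2,\qquad\Lambda=m^2e^{m^2},$$
and a power of two $T$ with $me^{m^2}\le T\beta<2me^{m^2}$. Since $K=\beta^{-2}\ln n$, we have $T\le K/8$ for large $n$. By Lemmas 4.3–4.5, with probability $1-o(1)$, every $\sigma$ satisfies
$$\Big|\sum_{u<v}R_{uv}X_{uv}\Big|\le\Big(\frac Cm+o(1)\Big)\beta\Phi.$$
Recall that $\Phi\le2\mathbf d(\pi,\sigma)$. Insert this bound and Lemma 4.2 into (4.4), taking $m$ large and $\gamma$ small in terms of $\zeta$. ∎

## 5 Convex Relaxations

Section 4.1 of [2] asserts that $O(n\,\mathrm{poly}(\log n,\varepsilon^{-1}))$ queries also give a smooth approximation of the relative hinge regret. The permitted error there is still $\varepsilon$ times the Kendall distance. In that form the assertion fails, already in dimension one.

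For features $z_1<\dots<z_n$ and a weight $w\in[-1,1]$, the rank-SVM cost is
$$\tilde{\mathbf d}(w,h)=\sum_{u<v}\max\{0,\,1-s_{uv}\,w\,(z_v-z_u)\}.$$

**Proposition 5.1.** *Let $n\ge4$ be even, and consider algorithms that succeed with probability at least $2/3$ on every $h$.*

*(a) For $z_u=u/n$ and any $\varepsilon$, approximating the hinge regret relative to $w=1$ everywhere to within $\varepsilon$ times the Kendall distance requires at least $\binom n2/3$ queries.*

*(b) For every $\alpha\ge1$, there are features in $[0,6\alpha^2n]$ for which finding an $\alpha$-approximate minimizer of $\tilde{\mathbf d}(\cdot,h)$ requires at least $n^2/12$ queries.*

*Proof.* Let $h_0$ have all signs equal to $1$, and let $h_e$ differ from it only on the pair $e$. Suppose that for each of $m$ pairs $e$, no output is valid for both $h_0$ and $h_e$. On input $h_0$, each of these pairs must then be queried with probability at least $1/3$. So $m/3$ queries are necessary.

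(a) The weights $1$ and $1/2$ induce the same order, so the relative regret of $1/2$ must be reported exactly. It equals $\sum_{u<v}s_{uv}(v-u)/(2n)$, which changes when any one sign changes.

(b) Let $G=5\alpha^2n$. Put $z_u=u$ for $u\le n/2$ and $z_u=u+G$ otherwise. On $h_0$ the only weight of cost zero is $w=1$, so it is the only valid output.

Let $e$ be one of the $n^2/4$ pairs joining the two halves. Then $\tilde{\mathbf d}(1,h_e)>G$. On the other hand, $\sum_{\delta\ge1}\max\{0,1-\delta/(2\alpha)\}\le\alpha$, so
$$\tilde{\mathbf d}\big(\tfrac1{2\alpha},h_e\big)\le\alpha n+1+\frac{G+n}{2\alpha}\le\frac92\alpha n<\frac G\alpha.$$
Thus $w=1$ is not valid on $h_e$. ∎

Part (b) relies on a single influential example, as do coreset lower bounds for logistic regression [11]. After rescaling, it has features in $[0,1]$ and a weight bound of $6\alpha^2n$. The constants in [2] may depend on the weight bound, and (b) shows that this dependence cannot be polylogarithmic.

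## 6 Linear Rankings in Fixed Dimension

We return to the Kendall cost. For distinct points $z_1,\dots,z_n\in\mathbb R^d$, let $\mathcal F_z$ consist of the orders obtained by sorting the scores $\langle w,z_v\rangle$ increasingly, over all $w$ that produce no ties. The current order $\pi$ belongs to $\mathcal F_z$.

**Theorem 6.1.** *(a) For every $d\ge3$ and every $n$, there are points in $\mathbb R^d$ for which $\mathcal F_z$ contains $\pi$ and all left moves. Hence $Q(\mathcal F_z,\varepsilon)=(1+o(1))Q_*$ in the regime of Theorem 2.2.*

*(b) For $d\le2$, every point set and every $\varepsilon\in(0,1)$, we have $Q(\mathcal F_z,\varepsilon)=O(\varepsilon^{-2}\log^2n)$.*

*Proof.* (a) Take $z_v=5^v(1,v,v^2)$, padded with zeros if $d>3$. For $u\in V$ and $c>0$, the vector $w=(u^2+c,-2u,1)$ gives the scores
$$r(v)=5^v\big((v-u)^2+c\big).$$
If $v+1\ne u$, then $(v-u)^2\le4(v+1-u)^2$, and so $r(v)<r(v+1)$. Also $r(u-1)<r(u+1)$. Thus the items other than $u$ keep their natural order, and $u$ precedes every $v>u$.

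For $v<u$, the difference
$$r(u)-r(v)=c(5^u-5^v)-5^v(v-u)^2$$
changes from negative to positive exactly once as $c$ grows. Since the other scores stay strictly ordered, $u$ passes $1,\dots,u-1$ one at a time. This produces every left move of $u$, and finally $\pi$.

(b) We may take $d=2$. Rotate a vector inducing $\pi$ through a half-turn. Each of the $m=\binom n2$ pairs reverses exactly once. List the pairs in order of reversal, breaking ties arbitrarily. During the second half-turn they reverse back in the same order. Every inversion set in $\mathcal F_z$ is therefore a prefix or a suffix of the list.

Query the $i$th pair independently with probability $\min\{1,K/\min(i,m+1-i)\}$, where $K=12\varepsilon^{-2}\ln n$, and weight the answers by inverse probabilities. For a prefix or suffix of length $\ell$, apply (4.1) with $\mathsf v=\ell^2/K$ and $M=\ell/K$. The error exceeds $\varepsilon\ell$ with probability at most $2n^{-4}$, and there are at most $n^2$ such sets. The expected number of queries is $O(K\log n)$, and Markov's inequality turns this into a fixed budget of the same order. ∎

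The points in (a) have exponentially large spread. We leave open whether polynomially bounded spread permits fewer queries in a fixed dimension $d\ge3$.
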